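# A SHORT PROOF OF THE OPTIMAL HSS PARAMETERS FOR THE POISSON EQUATION IN SADDLE-POINT FORM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Benzi, Gander and Golub minimized the Fourier convergence factor of the Hermitian/skew-Hermitian splitting (HSS) iteration for the Poisson equation in div-grad form. If the frequencies range over $[a,b]$ with $a>0$ and $b\ge1$, the optimal parameter is $b/\sqrt{2b-1}$ when $a\ge b/(2b-1)$, and $\sqrt{ab}$ when $a\le\frac12$. We prove this theorem, with the optimal rates and in every space dimension, from one lemma about a quadratic equation. No derivative is computed. In the same Fourier setting we bound the residual of left-preconditioned GMRES after two steps, independently of the mesh size. In dimension two or more, that bound requires an initial residual with no divergence-free part, as is the case for a zero initial guess.

*AMS subject classification:* 65F10, 65N22.

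*Key words:* HSS iteration, saddle-point problems, optimal parameter, Cayley transform

## 1 Introduction.

Mixed formulations of elliptic equations lead to linear systems

$$\begin{bmatrix}A&B^*\\-B&O\end{bmatrix}\begin{bmatrix}u\\p\end{bmatrix}=\begin{bmatrix}f\\-g\end{bmatrix},\tag{1.1}$$

with $A$ Hermitian positive definite and $B$ of full row rank. The HSS iteration of Bai, Golub and Ng [2] was applied to such systems by Benzi and Golub [5]. Its speed depends on a parameter $\alpha>0$. For the Poisson equation, Benzi, Gander and Golub used Fourier analysis to find the best $\alpha$ and the best rate, in two ranges of the frequency bounds and in one and two dimensions [4, Theorems 3.8, 3.12 and 3.17]. Their proof uses ten lemmas, with sign checks on the derivatives of the eigenvalues in both variables. A further case analysis handles two dimensions.

The aim of this note is a short proof of that result, consisting of Lemma 3.1, Theorem 3.2 and Theorem 3.5 below. The idea is to minimize $(1+\rho)/(1-\rho)$ in place of the spectral radius $\rho$. When the eigenvalues are real, this quantity solves a quadratic so simple that the required monotonicity can be read from the formula for its root. The asymptotic rates follow at once. The same trace and determinant also give versions of the GMRES results of [4], one of which turns out to need an extra hypothesis. Nothing proved in [4] is used.

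The model, the min-max problem and the optimal values are due to [4], and the tools are classical. Writing the iteration matrix through Cayley transforms is the basic device of [2]. The map $\lambda\mapsto(1+\lambda)/(1-\lambda)$ is standard in stability theory. An optimum at which two real eigenvalues coalesce is familiar from Young's theory of SOR [8], and bounding GMRES through a polynomial identity of low degree is in the spirit of [6]. What we add is the use of the transformed quadratic (3.7) and the decomposition (3.10), which replace the derivative estimates.

The closest other work is that of Bai, Golub and Pan [3], who compute the optimal parameter of a preconditioned HSS iteration for (1.1). A two-parameter variant is optimized in [1], and eigenvalue clustering for small $\alpha$ is studied in [7]. We did not have the full texts of these three papers, and our detailed comparison of proofs is with [4].

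## 2 The HSS iteration.

Write (1.1) as $\mathcal A\mathbf x=\mathbf y$, and let $\mathcal H$ and $\mathcal S$ be the Hermitian and skew-Hermitian parts of $\mathcal A$. One HSS step is

$$(\alpha I+\mathcal H)\mathbf x^{\ell+1/2}=(\alpha I-\mathcal S)\mathbf x^{\ell}+\mathbf y,\qquad(\alpha I+\mathcal S)\mathbf x^{\ell+1}=(\alpha I-\mathcal H)\mathbf x^{\ell+1/2}+\mathbf y .$$

It multiplies the error by

$$\mathcal T=(\alpha I+\mathcal S)^{-1}(\alpha I-\mathcal H)(\alpha I+\mathcal H)^{-1}(\alpha I-\mathcal S).\tag{2.1}$$

The associated preconditioner $\mathcal M=\frac1{2\alpha}(\alpha I+\mathcal H)(\alpha I+\mathcal S)$ satisfies $\mathcal M^{-1}\mathcal A=I-\mathcal T$. Hence the residuals $\mathbf r^j=\mathcal M^{-1}(\mathbf y-\mathcal A\mathbf x^j)$ of left-preconditioned GMRES satisfy

$$\|\mathbf r^j\|=\min\{\|P(\mathcal T)\mathbf r^0\|:\ \deg P\le j,\ P(1)=1\}.\tag{2.2}$$

## 3 Analysis at the continuous level.

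The equation $\operatorname{div}\operatorname{grad}p=g$ takes the form (1.1) with $u=\operatorname{grad}p$, $A=I$, $B=\operatorname{div}$ and $f=0$. We begin in one dimension. At frequency $k$ the symbols of $\mathcal H$ and $\mathcal S$ are

$$H=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&-ik\\-ik&0\end{bmatrix}.$$

Set

$$\delta=\frac{\alpha-1}{\alpha+1},\qquad c=\frac{\alpha^2-k^2}{\alpha^2+k^2},\qquad V=\frac{\alpha I-S}{\sqrt{\alpha^2+k^2}} .$$

Since $S^2=-k^2I$, the symbol of (2.1) is

$$T=V\operatorname{diag}(\delta,1)\,V.\tag{3.1}$$

The matrix $V$ is unitary with determinant $1$, and both diagonal entries of $V^2$ equal $c$. Thus $\det T=\delta$ and $\operatorname{tr}T=(1+\delta)c$, and the eigenvalues of $T$ solve

$$(\alpha+1)\lambda^2-2\alpha c\lambda+\alpha-1=0.\tag{3.2}$$

Let $\rho(\alpha,k)$ be the spectral radius of $T$, which is even in $k$. The relevant values of $|k|$ fill an interval $[a,b]$ with $0<a\le b$. In the notation of [4], $a=k_{\min}$ and $b=k_{\max}$. The problem is to minimize over $\alpha>0$ the convergence factor

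$$R(\alpha)=\max_{a\le k\le b}\rho(\alpha,k).\tag{3.3}$$

**Lemma 3.1.** *Let $m=\max(\alpha/a,\,b/\alpha)$ and $\Delta=(1+m^2)^2-4\alpha^2m^2$. Then $R^2\ge|\delta|$, with equality if $\Delta=0$. If $\Delta\ge0$, then*

$$R=\frac{\alpha(m^2-1)+\sqrt\Delta}{(1+\alpha)(1+m^2)}<1\tag{3.4}$$

*and*

$$W:=\frac{1+R}{1-R}=\frac{1+m^2+\sqrt\Delta}{2\alpha}.\tag{3.5}$$

PROOF. The roots of (3.2) are

$$\frac{\alpha c\pm\sqrt{\alpha^2c^2+1-\alpha^2}}{\alpha+1}.\tag{3.6}$$

Their product is $\delta$, so $\rho^2\ge|\delta|$, with equality as long as the radicand is nonpositive. Once the radicand is nonnegative, $\rho$ grows with $|c|$. So for fixed $\alpha$, $\rho$ is a nondecreasing function of $|c|$.

Now $|c|=(\mu^2-1)/(\mu^2+1)$ with $\mu=\max(\alpha/k,k/\alpha)$, and the largest value of $\mu$ on $[a,b]$ is $m$. We therefore obtain $R$ by taking $c=(m^2-1)/(m^2+1)\ge0$. The radicand is then $\Delta/(1+m^2)^2$. If $\Delta\ge0$, then $R$ is the larger root, which is the expression in (3.4).

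For this $c$, equation (3.2) multiplied by $1+m^2$ reads

$$\alpha(1+\lambda)^2-(1+m^2)(1+\lambda)(1-\lambda)+\alpha m^2(1-\lambda)^2=0 .$$

Its roots are thus $\lambda=(w-1)/(w+1)$, where

$$\alpha w^2-(1+m^2)w+\alpha m^2=0.\tag{3.7}$$

For $\Delta\ge0$ both roots $w$ are positive, and $\lambda$ increases with $w$. Hence $R<1$, and $W$ is the larger root of (3.7). ∎

Since $W$ is a strictly increasing function of $R$, we may compare either quantity.

**Theorem 3.2.** *In each of the following cases, the convergence factor (3.3) has a unique minimizer $\alpha^*$ and minimum value $\rho^*$.*

(i) *If $b\ge1$ and $a\ge b/(2b-1)$, then*

$$\alpha^*=\frac b{\sqrt{2b-1}},\qquad\rho^*=\frac{b-1}{b+\sqrt{2b-1}}.\tag{3.8}$$

(ii) *If $a\le\frac12$ and $b\ge2a$ (in particular, if $a\le\frac12$ and $b\ge1$), then*

$$\alpha^*=\sqrt{ab},\qquad\rho^*=\frac{(b-a)\sqrt{ab}+\sqrt{(a+b)^2-4a^2b^2}}{(a+b)(1+\sqrt{ab})}.\tag{3.9}$$

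PROOF. In both cases the stated $\alpha^*$ is at most $\sqrt{ab}$. For $\alpha\le\alpha^*$ we therefore have

$$m=b/\alpha,\qquad\Delta=(1+m^2)^2-4b^2 .$$

At $\alpha^*$, case (i) gives $m^2=2b-1$ and $\Delta=0$, while case (ii) gives $m^2=b/a\ge2b$ and $\Delta>0$. Substitution in (3.4) yields $R(\alpha^*)=\rho^*$.

As $\alpha$ decreases from $\alpha^*$, both $m$ and $\Delta$ increase. In (3.5) the numerator grows and the denominator shrinks. Hence $R(\alpha)>\rho^*$ for $\alpha<\alpha^*$.

It remains to consider $\alpha>\alpha^*$. In case (i), $\Delta$ vanishes at $\alpha^*\ge1$, so Lemma 3.1 gives

$$R(\alpha)^2\ge\frac{\alpha-1}{\alpha+1}>\frac{\alpha^*-1}{\alpha^*+1}=R(\alpha^*)^2 .$$

In case (ii), every $\alpha\ge\alpha^*$ has $m=\alpha/a\ge\sqrt{b/a}\ge\sqrt2$. Moreover $\Delta>0$, because $2\alpha m=2am^2\le m^2$. Putting $\alpha=am$ in (3.5) gives

$$2aW=\Big(m+\frac2m\Big)+\Big(\sqrt{E+\frac1{m^2}}-\frac1m\Big),\qquad E=2+(1-4a^2)m^2.\tag{3.10}$$

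The first bracket is strictly increasing for $m\ge\sqrt2$. The second is increasing too: $\sqrt{E+t^2}-t$ increases with $E$ and decreases with $t>0$, and here $E$ is positive and nondecreasing while $t=1/m$ decreases. Hence $R(\alpha)>\rho^*$. ∎

Parts (i) and (ii) contain Theorems 3.8 and 3.12 of [4], respectively.

**Corollary 3.3.** *Fix $a$ and let $b\to\infty$. If $a>\frac12$, then*

$$\alpha^*=\sqrt{b/2}+O(b^{-1/2}),\qquad\rho^*=1-\sqrt{2/b}+O(b^{-1}).$$

*If $a\le\frac12$, then*

$$\alpha^*=\sqrt{ab},\qquad\rho^*=1-\frac{1-\sqrt{1-4a^2}}{\sqrt{ab}}+O(b^{-1}).$$

*In particular, $\rho^*=1-O(h^{1/2})$ when $b=\pi/h$ and the mesh size $h$ tends to zero.*

PROOF. For large $b$, Theorem 3.2(i) applies in the first case and (ii) in the second. By (3.5), the value of $W$ at $\alpha^*$ is, respectively,

$$\sqrt{2b-1}\qquad\text{or}\qquad\frac{1+\sqrt{1-4a^2}}{2a^{3/2}}\sqrt b+O(1).$$

Now use $\rho^*=1-2/(W+1)$. ∎

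We turn to HSS as a preconditioner. Residuals are assumed to contain only frequencies of modulus in $[a,b]$, and they are measured in the $L^2$ norm. By Parseval's identity, a uniform bound on the Euclidean norm of the symbol $P(T)$ can then be used in (2.2).

**Theorem 3.4.** *In one dimension, for every $\alpha>0$ and independently of $b$, left-preconditioned GMRES satisfies*

$$\|\mathbf r^2\|\le\frac{\alpha^2}{\alpha^2+2a^2}\,\|\mathbf r^0\|.\tag{3.11}$$

*It thus reaches a relative tolerance $\tau\in(0,1)$ within two steps whenever $\alpha\le\bar\alpha:=a\sqrt{2\tau/(1-\tau)}$.*

PROOF. By the Cayley–Hamilton theorem, $T^2+\delta I=(1+\delta)cT$. Hence the polynomial

$$Q(\lambda)=\frac{(\lambda+1)(\lambda+\delta)}{2(1+\delta)}$$

satisfies $Q(1)=1$ and $Q(T)=\theta T$, where

$$0<\theta=\frac{1+c}2=\frac{\alpha^2}{\alpha^2+k^2}\le\theta_0:=\frac{\alpha^2}{\alpha^2+a^2}.$$

Put $P(\lambda)=(2Q(\lambda)-\theta_0\lambda)/(2-\theta_0)$. This polynomial does not depend on $k$, and $P(1)=1$. Since $\|T\|=1$ by (3.1),

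$$\|P(T)\|=\frac{|2\theta-\theta_0|}{2-\theta_0}\le\frac{\theta_0}{2-\theta_0}=\frac{\alpha^2}{\alpha^2+2a^2}.\qquad∎$$

To leading order, $\bar\alpha$ is the threshold $\sqrt{2\tau}\,k_{\min}$ of [4, Theorem 3.16]. The argument there bounds a polynomial on the spectrum. Estimate (3.11) bounds the residual itself, although $T$ need not be normal.

Now let the dimension be $d\ge2$. Let the moduli $k=|\xi|$ of the relevant frequencies $\xi\in\mathbb R^d$ fill $[a,b]$. The symbol of $\mathcal A$ is

$$\begin{bmatrix}I_d&-i\xi\\-i\xi^T&0\end{bmatrix}.$$

An orthogonal change of the coordinates of $\hat u$ takes $\xi$ to $ke_1$. This splits the symbol into $(H+S)\oplus I_{d-1}$, and the symbol of $\mathcal T$ into

$$T\oplus\delta I_{d-1}.\tag{3.12}$$

The second summand acts on the part of $\hat u$ orthogonal to $\xi$, which is the divergence-free part.

**Theorem 3.5.** *Theorem 3.2 and Corollary 3.3 hold in every dimension.*

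PROOF. Since $|\delta|<1$, Lemma 3.1 gives $|\delta|\le\sqrt{|\delta|}\le R(\alpha)$. So the extra eigenvalue in (3.12) does not change the convergence factor. ∎

For $d=2$, take $a=K_{\min}=\sqrt{k_{\min}^2+l_{\min}^2}$ and $b=K_{\max}=\sqrt{k_{\max}^2+l_{\max}^2}$. This gives [4, Theorem 3.17]. The hypothesis printed there for the first case, $a\ge b/\sqrt{2b-1}$ with $b\ge1$, implies ours. The choice $b=\sqrt2\,\pi/h$ gives [4, Corollary 3.18]. The proof of the optimization theorem is now complete.

**Theorem 3.6.** *Let $d\ge2$. Estimate (3.11) holds if $\mathbf r^0$ has no divergence-free part, and in particular if $\mathbf x^0=0$. For arbitrary $\mathbf r^0$ and $\alpha\le1$, it holds with $\mathbf r^3$ in place of $\mathbf r^2$.*

PROOF. Under the first assumption only the block $T$ of (3.12) acts, and the proof of Theorem 3.4 applies. If $\mathbf x^0=0$, then $\mathbf r^0=\mathcal M^{-1}(0,-g)^T$. This has no divergence-free part, because the symbol of $\mathcal M$ splits in the same way.

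For arbitrary $\mathbf r^0$, multiply $P$ by $(\lambda-\delta)/(1-\delta)$. This factor equals $1$ at $\lambda=1$ and annihilates the second block. As $\delta\le0$, its norm on the first block is at most $(1+|\delta|)/(1-\delta)=1$. ∎

**Remark 3.7.** Theorem 3.19 of [4] asserts two-step convergence in two dimensions with no condition on $\mathbf r^0$. Its proof places the eigenvalue $\delta$ in one of the two clusters, but for small $\alpha$ it lies in neither. Some condition is in fact necessary.

To see this, take a single Fourier mode with $\mathbf r^0=(1,1,1)^T$ in the basis of (3.12). Let $\chi(\lambda)=\lambda^2-(1+\delta)c\lambda+\delta$, so that $\chi(\delta)=\delta\chi(1)$ and $\chi(1)\ne0$. The polynomials admitted in (2.2) for $j=2$ are

$$P(\lambda)=(1-s-t)\frac{\chi(\lambda)}{\chi(1)}+s\lambda+t,$$

with $s,t$ arbitrary. They satisfy $P(T)=sT+tI$ and $P(\delta)=\delta+(1-\delta)t$. As $\alpha\to0$ we have $T\to\operatorname{diag}(-1,1)$ and $\delta\to-1$. So (2.2) tends to the full-rank least squares problem of minimizing $\|(t-s,\,t+s,\,2t-1)\|$, whose value is $1/\sqrt3$. Hence $\|\mathbf r^2\|/\|\mathbf r^0\|\to\frac13$, and small tolerances are not reached in two steps.

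## 4 Comparison with numerical experiments.

We have run no new experiments, but the formulas can be compared with those reported in [4]. In the one-dimensional test there, $a=\pi/2$. With $h=1/200$, formula (3.8) gives $\alpha^*\approx17.73$, the value in their Figure 3.1. For $\tau=10^{-3}$, Theorem 3.4 gives $\bar\alpha\approx0.070$, and two GMRES steps were observed with $\alpha=10^{-2}$.

In the two-dimensional test, $a=\pi$ and $\tau=10^{-6}$, so $\bar\alpha\approx4.4\times10^{-3}$. Two steps were observed with $\alpha=10^{-3}$ and three with $\alpha=10^{-2}$. That test starts from a zero initial guess, so it meets the hypothesis of Theorem 3.6.

## 5 Conclusions.

The optimal HSS parameters of [4] follow from the trace and determinant of a $2\times2$ matrix. These reduce the maximum over frequencies to the single number $m$, and the variable $(1+R)/(1-R)$ makes the dependence on $\alpha$ evident. Higher dimensions add only the eigenvalue $\delta$, which never dominates.

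As in [4], the analysis concerns the Fourier model with exact inner solves, and the optimization theorem leaves aside the range $\frac12<a<b/(2b-1)$. For fixed $a$, this range is avoided on all sufficiently fine meshes.

## REFERENCES

1. Z. Z. Bai and G. H. Golub, *Accelerated Hermitian and skew-Hermitian splitting iteration methods for saddle-point problems*, IMA J. Numer. Anal., 27 (2007), pp. 1–23.
2. Z. Z. Bai, G. H. Golub, and M. K. Ng, *Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems*, SIAM J. Matrix Anal. Appl., 24 (2003), pp. 603–626.
3. Z. Z. Bai, G. H. Golub, and J. Y. Pan, *Preconditioned Hermitian and skew-Hermitian splitting methods for non-Hermitian positive semidefinite linear systems*, Numer. Math., 98 (2004), pp. 1–32.
4. M. Benzi, M. J. Gander, and G. H. Golub, *Optimization of the Hermitian and skew-Hermitian splitting iteration for saddle-point problems*, BIT, 43 (2003), pp. 881–900.
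5. M. Benzi and G. H. Golub, *A preconditioner for generalized saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 20–41.
6. M. F. Murphy, G. H. Golub, and A. J. Wathen, *A note on preconditioning for indefinite linear systems*, SIAM J. Sci. Comput., 21 (2000), pp. 1969–1972.
7. V. Simoncini and M. Benzi, *Spectral properties of the Hermitian and skew-Hermitian splitting preconditioner for saddle point problems*, SIAM J. Matrix Anal. Appl., 26 (2004), pp. 377–389.
8. D. M. Young, *Iterative Solution of Large Linear Systems*, Academic Press, New York, 1971.
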